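\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\title[Sharp Screen Sizes for Observable Diameter]{Sharp Screen Sizes for Observable Diameter in Finite-Dimensional Strictly Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Do}{D_{\mathrm{obs}}}
\DeclareMathOperator{\lip}{Lip_1}
\DeclareMathOperator{\pd}{PartDiam}
\DeclareMathOperator{\od}{ObsDiam}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{abstract}
Yokota showed that every probability measure on the line has a 1-Lipschitz image, in an interval of length $2R/\alpha$, with the same $\alpha$-partial diameter up to the level $R$. We study the best constant in place of $2/\alpha$ for a finite-dimensional strictly convex normed space $E$. If $1/\alpha$ is not an integer, it equals $2\lfloor 1/\alpha\rfloor\Lambda(E)$, where $\Lambda(E)\in[1,\infty]$ is determined by the contractive projections onto hyperplanes. For the line and all Euclidean spaces, it equals $\lfloor 1/\alpha\rfloor+\lceil 1/\alpha\rceil-1$ for every $\alpha\in(0,1)$. For an open dense set of norms in each finite dimension at least three, we construct an mm-space whose observable diameter is not recovered by any bounded screen.
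\end{abstract}
\maketitle

\section{Introduction}
In Gromov's metric measure geometry~\cite{Gromov}, a space is examined through its 1-Lipschitz images in a metric space $Y$, the \emph{screen}. The spaces examined are \emph{mm-spaces}, that is, complete separable metric spaces $X$ carrying a fully supported Borel probability measure $\mu_X$. For a Borel probability measure $\mu$ on $Y$ and $\alpha,\kappa\in(0,1)$, the \emph{partial diameter} and the \emph{observable diameter} are
\begin{align*}
\pd(\mu;\alpha)&\coloneqq\inf\{\,\diam A\mid A\subset Y\text{ Borel},\ \mu(A)\ge\alpha\,\},\\
\od(X,Y;-\kappa)&\coloneqq\sup\{\,\pd(f_*\mu_X;1-\kappa)\mid f\in\lip(X,Y)\,\},
\end{align*}
where $\lip(X,Y)$ is the set of 1-Lipschitz maps. We put $\kappa=1-\alpha$ throughout.

The limit formula of Ozawa and Shioya~\cite{OS} for pyramids rests on replacing the screen $\R$ by a bounded interval that does not depend on $X$. Yokota~\cite{Yokota} showed that the interval they used is too short for $\kappa\ge1/2$, and repaired the argument with the following result.

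\begin{theorem}[{\cite[Theorem 1.2]{Yokota}}]\label{thm:yokota}
Given $\alpha\in(0,1)$, $R>0$ and a Borel probability measure $\mu$ on $\R$, some $f\in\lip(\R,[-R/\alpha,R/\alpha])$ satisfies
\begin{equation}\label{eq:pd}
\pd(f_*\mu;\alpha)=\min\{R,\pd(\mu;\alpha)\}.
\end{equation}
\end{theorem}

He also showed that the length $2R/\alpha$ cannot be reduced by more than $2R$ as $\alpha\to0$ \cite[Theorem 1.3]{Yokota}. We ask for the exact length, and for what remains of Theorem~\ref{thm:yokota} in higher dimensions.

Let $E\ne\{0\}$ be a finite-dimensional real normed space. Denote by $D(E;\alpha)$ the infimum of all $D>0$ such that, for every $R>0$ and every Borel probability measure $\mu$ on $E$, some $f\in\lip(E,E)$ satisfies \eqref{eq:pd} and $\diam f(E)\le DR$. Denote by $\Do(E;\alpha)$ the infimum of all $D>0$ such that
\begin{equation}\label{eq:od}
\min\{R,\od(X,E;-\kappa)\}\le\sup_{I\subset E,\ \diam I\le DR}\od(X,I;-\kappa)
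\end{equation}
for every $R>0$ and every mm-space $X$. Here $\inf\emptyset=\infty$. Composing maps gives $\Do\le D$, and Theorem~\ref{thm:yokota} gives $D(\R;\alpha)\le2/\alpha$.

These constants are governed by a linear invariant. Let $\Phi=\Phi(E)$ be the set of unit functionals $\phi\in E^*$ whose kernel is the range of a linear projection of norm at most one. We set
\[
|x|_\Phi\coloneqq\sup_{\phi\in\Phi}|\phi(x)|,\qquad
\Lambda(E)\coloneqq\sup\{\,\|x\|\mid |x|_\Phi\le1\,\}\in[1,\infty],
\]
with $|x|_\Phi=0$ if $\Phi$ is empty. Thus $\Lambda(E)$ is finite if and only if $\Phi$ spans $E^*$.

\begin{theorem}\label{thm:main}
Let $E$ be a finite-dimensional strictly convex normed space, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $1/\alpha$ is not an integer, then
\[
\Do(E;\alpha)=D(E;\alpha)=2\lfloor1/\alpha\rfloor\,\Lambda(E).
\]
\item If $M=1/\alpha$ is an integer, then
\[
\max\{(2M-2)\Lambda(E),\,2M-1\}\le\Do(E;\alpha)\le D(E;\alpha)\le(2M-1)\Lambda(E).
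\]
\end{enumerate}
\end{theorem}

For strictly convex $E$, this determines both constants except when $1/\alpha$ is an integer and $1<\Lambda(E)<\infty$. In that case we obtain only the bounds in (2). Strict convexity cannot be dropped (Remark~\ref{rem:strict}).

\begin{corollary}\label{cor:values}
Let $\alpha\in(0,1)$. The following hold for both $D$ and $\Do$.
\begin{enumerate}
\item If $E$ is the line, a strictly convex plane, or a Euclidean space of any finite dimension, then
\[
D(E;\alpha)=\lfloor1/\alpha\rfloor+\lceil1/\alpha\rceil-1.
\]
\item If $1<p<\infty$, $p\ne2$, $n\ge2$, and $1/\alpha$ is not an integer, then
\[
D(\ell_p^n;\alpha)=2\lfloor1/\alpha\rfloor\,(n/2)^{1/p}.
\]
\item If $E$ is smooth and strictly convex, $3\le\dim E<\infty$, and $1/\alpha$ is not an integer, then $D(E;\alpha)=D(\R;\alpha)$ only when $E$ is Euclidean.
\end{enumerate}
\end{corollary}

Part (1) gives the optimal form of Theorem~\ref{thm:yokota}, and shows that additional Euclidean dimensions do not change the constant. It also shows that the original inequality of \cite[Lemma 3.10]{OS}, which is \eqref{eq:od} with $E=\R$ and $D=1$, fails for every $\kappa\in(0,1)$.

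For most norms in dimension at least three, there is no finite constant.

\begin{theorem}\label{thm:failure}
Let $E$ be a finite-dimensional normed space with $\Phi(E)=\emptyset$, and let $\kappa\in(0,1)$. There is an mm-space $X$ such that
\[
\od(X,I;-\kappa)<1=\od(X,E;-\kappa)
\]
for every non-empty bounded set $I\subset E$. Suppose in addition that, for some $c_0>0$ and $q\ge2$,
\begin{equation}\label{eq:power}
\|(a+b)/2\|\le1-c_0\|a-b\|^q\quad\text{whenever }\|a\|,\|b\|\le1.
\end{equation}
Then there are $c,\gamma>0$, depending only on $E$, such that
\[
\od(X,I;-\kappa)\le1-cL^{-\gamma}\quad\text{whenever }L\ge\max\{1,\diam I\}.
\]
\end{theorem}

Bosznay and Garay~\cite{BG} proved that, for $n\ge3$, the $n$-dimensional spaces with no norm-one projection of rank between $2$ and $n-1$ form an open dense subset of the Banach--Mazur compactum. All of them have $\Phi=\emptyset$. Example~\ref{ex:space} gives an explicit three-dimensional space satisfying both hypotheses of Theorem~\ref{thm:failure}. For $\kappa<1/2$, the loss is also bounded above by a negative power of $L$ (Remark~\ref{rem:rate}).

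The closest earlier work is \cite{Yokota}. Our upper bound applies its quantile construction along each $\phi\in\Phi$, and a minimization handles all these directions at once. Kitabeppu and Nishida~\cite{KN} study observable diameters with general and varying screens. They exhaust a screen by balls for a fixed bounded $X$, whereas \eqref{eq:od} asks for a size that is uniform in $X$.

Our main lower bound comes from a measure whose partial diameter can be preserved only by maps that are isometric on certain open sets. We combine this with the known relation between fixed point sets of 1-Lipschitz maps and contractive projections; see Bruck~\cite{Bruck}, Gruber~\cite{Gruber}, and Ciesielski and Lewicki~\cite{CL}. Lemma~\ref{lem:fix} is a form of that relation, and we claim no novelty for it.

\section{Preliminaries}
From now on, $E$ is a real normed space of finite dimension $n\ge1$. We write $U_r(x)$ and $B_r(x)$ for open and closed balls, and normalize the Lebesgue measure by $\vol B_{1/2}(0)=1$. The Brunn--Minkowski inequality, applied to $\overline A-\overline A\subset B_{\diam A}(0)$, gives the isodiametric inequality
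\begin{equation}\label{eq:iso}
\vol A\le(\diam A)^n
\end{equation}
for bounded Borel sets $A$. Recall that $E$ is \emph{strictly convex} if $\|a+b\|=\|a\|+\|b\|$ and $a\neq0$ imply that $b$ is a non-negative multiple of $a$. In such a space, the fixed point set of a 1-Lipschitz self-map is convex.

The first lemma is standard; compare \cite[Lemmas 3.1 and 3.8]{OS}.

\begin{lemma}\label{lem:pd}
Let $\mu$ be a Borel probability measure on $E$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item The infimum defining $\pd(\mu;\alpha)$ is attained, and it is left-continuous in $\alpha$.
\item If $\mu_j\to\mu$ weakly and $0<\beta<\alpha$, then
\[
\limsup_{j\to\infty}\pd(\mu_j;\beta)\le\pd(\mu;\alpha).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0<\alpha_j\uparrow\alpha$ and $d\coloneqq\lim_j\pd(\mu;\alpha_j)\le\pd(\mu;\alpha)$. Choose compact sets $A_j$ with $\mu(A_j)\ge\alpha_j$ and $\diam A_j\to d$. They all meet a fixed ball of measure greater than $1-\alpha_1$, so a subsequence has a compact Hausdorff limit $A$. Then $\diam A=d$ and $\mu(A)\ge\alpha$, which gives (1). For (2), observe that the open $\varepsilon$-neighborhood of $A$ has $\mu_j$-measure greater than $\beta$ for all large $j$.
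\end{proof}

\begin{lemma}[Mankiewicz~\cite{Mankiewicz}]\label{lem:mank}
A distance-preserving map from an open ball of $E$ into $E$ is the restriction of an affine isometry of $E$.
\end{lemma}

Mankiewicz assumes that the image is open. In finite dimension this follows from invariance of domain.

\begin{lemma}\label{lem:half}
Let $\psi\in E^*$ and $u\in E$ be non-zero. If $\|h+tu\|\ge\|h\|$ whenever $t\ge0$ and $\psi(h)>0$, then $\psi/\|\psi\|\in\Phi$.
\end{lemma}
\begin{proof}
By continuity, the inequality holds for $h\in\ker\psi$. Replacing $h$ by $-h$, we see that it then holds for all $t\in\R$. The choice $h=-u$, $t=1$ shows that $u\notin\ker\psi$. Hence the projection onto $\ker\psi$ along $u$ is defined and has norm at most one.
\end{proof}

\begin{lemma}\label{lem:fix}
Let $E$ be strictly convex. If $f\in\lip(E,E)$ fixes every point of $U_1(0)$, then it fixes every $x$ with $|x|_\Phi<1$.
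\end{lemma}
\begin{proof}
The fixed point set $Z$ is closed and convex. Its gauge $G$ satisfies $G\le\|\cdot\|$ and $Z=\{G\le1\}$. Suppose that the open set $\{|x|_\Phi<1\}\setminus Z$ is non-empty. It contains a point $x$ at which the convex function $G$ is differentiable. The derivative $\psi$ satisfies $\psi\le G$ and $\psi(x)=G(x)>1$, so $0<\|\psi\|\le1$.

Put $x_0\coloneqq x/G(x)$ and $x_j\coloneqq(1+1/j)x_0\notin Z$. Write $x_j-f(x_j)=s_ju_j$ with $s_j>0$ and $\|u_j\|=1$. Passing to a subsequence, we assume $u_j\to u$. For $z\in Z$, the convex function $t\mapsto\|x_j-z+tu_j\|$ is no larger at $-s_j$ than at $0$, because $f$ is 1-Lipschitz. It is therefore non-decreasing for $t\ge0$. In the limit,
\[
\|x_0-z+tu\|\ge\|x_0-z\|\qquad(z\in Z,\ t\ge0).
\]
By homogeneity, $\psi$ is also the derivative of $G$ at $x_0$. If $\psi(h)>0$, we may thus take $z=x_0-sh$ with small $s>0$. Lemma~\ref{lem:half} gives $\psi/\|\psi\|\in\Phi$. Then $|x|_\Phi\ge\psi(x)>1$, a contradiction.
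\end{proof}

When $\Phi$ is empty, we need a quantitative version.

\begin{lemma}\label{lem:growth}
Assume $\Phi=\emptyset$. There are $C,\gamma_0>0$, depending only on $E$, such that every $f\in\lip(E,E)$ satisfies
\[
\max_{\|x\|\le r'}\|f(x)-x\|\le C(r'/r)^{\gamma_0}\max_{\|x\|\le r}\|f(x)-x\|\qquad(0<r\le r').
\]
\end{lemma}
\begin{proof}
Let $K$ be the closed unit ball of a Euclidean norm on $E$. For $x\in K$, the cone generated by $x-K$ contains an open half-space $\{\psi>0\}$. By Lemma~\ref{lem:half}, for every $u$ with $\|u\|=1$ there are $z\in K$ and $t,c>0$ such that
\begin{equation}\label{eq:descent}
\|x-z+tu\|<\|x-z\|-ct.
\end{equation}
This condition is open in $(x,u)$. By compactness, there are fixed $c,\theta\in(0,1)$ such that \eqref{eq:descent} has a solution $z\in K$, $t>0$ for every $x\in(1+\theta)K$ and every unit vector $u$. By homogeneity, the same holds with $rK$ in place of $K$.

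Put $\omega(r)\coloneqq\max_{x\in rK}\|f(x)-x\|$. For $x\in(1+\theta)rK$, write $x-f(x)=su$ with $s\ge0$ and $\|u\|=1$, and choose $z\in rK$ as in \eqref{eq:descent}. Convexity of the norm gives
\[
\|x-z\|+cs\le\|x-z-su\|=\|f(x)-z\|\le\|x-z\|+\omega(r).
\]
Hence $\omega((1+\theta)r)\le\omega(r)/c$. The lemma follows by iteration and the equivalence of norms.
\end{proof}

\section{Counterexamples}
\begin{example}\label{ex:rigid}
Let $m\ge1$ be an integer with $m\alpha<1$, and let $z_1,\dots,z_m\in E$ have mutual distances at least one. Choose $\delta\in(0,\alpha)$ with $m\alpha+m2^n\delta<1$. Let $\mu$ be the sum of an atom of mass $\alpha-\delta$ at each $z_k$ and a measure with density $\rho$, where
\[
0<\rho\le\delta\ \text{ on }E,\qquad \rho=\delta\ \text{ on }\bigcup_{k=1}^mU_1(z_k).
\]
The mass prescribed on these balls is less than one, and their complement has infinite volume. We can therefore choose $\rho$ so that $\mu(E)=1$. Then $X\coloneqq(E,\|\cdot\|,\mu)$ is an mm-space.

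A Borel set of diameter $d<1$ contains at most one atom. By \eqref{eq:iso}, its measure is at most $\alpha-\delta+\delta d^n<\alpha$. On the other hand,
\begin{equation}\label{eq:tight}
\mu(U_{1/2}(x))=\alpha\quad\text{for all }x\in U_{1/2}(z_k)\text{ and all }k.
\end{equation}
Since 1-Lipschitz maps do not increase partial diameter, we obtain
\[
\od(X,E;-\kappa)=\pd(\mu;\alpha)=1.
\]
\end{example}

The balls in \eqref{eq:tight} form an open family of minimizers, and this makes the example rigid.

\begin{lemma}\label{lem:rigid}
Let $X$ be as in Example~\ref{ex:rigid}, and let $0<L<\infty$. Suppose that
\[
\sup_{I\subset E,\ \diam I\le L}\od(X,I;-\kappa)\ge1.
\]
Then there are $f\in\lip(E,E)$ with $\diam f(E)\le L$ and affine isometries $S_1,\dots,S_m$ of $E$ such that $f=S_k$ on $U_{1/4}(z_k)$. If $E$ is strictly convex, then $f=S_k$ on the whole set
\[
W_k\coloneqq\{\,x\in E\mid|x-z_k|_\Phi<1\,\}.
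\]
\end{lemma}
\begin{proof}
Take $f_j\in\lip(E,E)$ with $\diam f_j(E)\le L$ and $\pd((f_j)_*\mu;\alpha)\to1$. After translating and passing to a subsequence, $f_j$ converges locally uniformly to a 1-Lipschitz map $f$ with $\diam f(E)\le L$. For $a\in E$ and $r<1/2$, we have
\[
f_*\mu(U_r(a))\le\liminf_{j\to\infty}(f_j)_*\mu(U_r(a))\le\alpha.
\]
Thus $f_*\mu(U_{1/2}(a))\le\alpha$ for all $a$.

Fix $x\in U_{1/2}(z_k)$. The open set $V\coloneqq f^{-1}(U_{1/2}(f(x)))$ contains $U_{1/2}(x)$ and has measure at most $\alpha$. If $V$ contained a point at distance $1/2$ from $x$, then $V\setminus B_{1/2}(x)$ would be open and non-empty. It would have positive measure, contrary to \eqref{eq:tight}. Hence $\|f(y)-f(x)\|=1/2$ whenever $\|y-x\|=1/2$. Every point of $B_{1/2}(x)$ lies on such a segment $[x,y]$, so the Lipschitz condition yields
\begin{equation}\label{eq:dist}
\|f(y)-f(x)\|=\|y-x\|\qquad(x\in U_{1/2}(z_k),\ y\in B_{1/2}(x)).
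\end{equation}
In particular, $f$ preserves distances on $U_{1/4}(z_k)$, and Lemma~\ref{lem:mank} provides $S_k$.

Now let $E$ be strictly convex. Composing with isometries, we assume that $z_k=0$ and that $f$ fixes $U_{1/4}(0)$ pointwise. Suppose that $a\ne b$ are fixed points, $b\in[a,y]$, and $\|f(y)-a\|=\|y-a\|$. Then equality holds throughout
\[
\|f(y)-a\|\le\|f(y)-b\|+\|b-a\|\le\|y-b\|+\|b-a\|,
\]
and strict convexity gives $f(y)=y$. We apply this observation twice, using \eqref{eq:dist}. For $0<\|y\|\le1/2$, take $a=0$ and $b=y/4$. For $y=tu$ with $\|u\|=1$ and $1/2<t<1$, take $a=(t-1/2)u$ and $b=u/2$. Thus $f$ fixes $U_1(0)$ pointwise, and Lemma~\ref{lem:fix} gives the last assertion.
\end{proof}

If $1/\alpha$ is an integer, Example~\ref{ex:rigid} allows only $1/\alpha-1$ atoms. For this case we also use a variant of \cite[Example 3.1]{Yokota}, in which each point is doubled so that the configuration cannot bend.

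\begin{example}\label{ex:chain}
Let $E$ be strictly convex, let $M=1/\alpha$ be an integer, and let $0<\eta<1/3$. Put
\[
P_k\coloneqq\{k(1-\eta),\ k(1-\eta)+\eta\},\qquad X\coloneqq P_0\cup\dots\cup P_{2M-1}\subset\R,
\]
with the uniform probability measure. A subset has measure at least $\alpha$ exactly when it has at least four points. Four consecutive points have diameter $1$ or $2-3\eta$, so $\od(X,E;-\kappa)=1$.

Suppose that $f\in\lip(X,E)$ satisfies $\pd(f_*\mu_X;\alpha)\ge1$. Then $\diam f(P_k\cup P_{k+1})\ge1$, so $f$ preserves the distance between the two extreme points of $P_k\cup P_{k+1}$. By strict convexity, $f(t)=a_k+tu_k$ on these four points, with $\|u_k\|=1$. Consecutive quadruples of this kind share two points, so $a_k$ and $u_k$ do not depend on $k$. Hence
\[
\diam f(X)=(2M-1)(1-\eta)+\eta.
\]
As $X$ is finite, $\pd(f_*\mu_X;\alpha)$ is continuous in $f$, and the supremum in \eqref{eq:od} is attained by some map. Taking $R=1$ and letting $\eta\to0$, we obtain $\Do(E;\alpha)\ge2M-1$.
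\end{example}

Subspaces of $\ell_p^N$ with $\Phi=\emptyset$ go back to Bohnenblust~\cite{Bohnenblust}; see Kobos~\cite{Kobos} for quantitative examples in dimension at least four. The next space is of the same kind.

\begin{example}\label{ex:space}
Let $E$ be the space of real polynomials of degree at most two, with the norm
\[
\|x\|\coloneqq\Bigl(\sum_{i=1}^7|x(t_i)|^3\Bigr)^{1/3},\qquad t_i\coloneqq2^{2^i}.
\]
Clarkson's inequality gives \eqref{eq:power} with $q=3$ and $c_0=1/24$. We show that $\Phi=\emptyset$.

Suppose that the projection onto a plane $H$ along a vector $v\ne0$ has norm one. For $h\in H$, the function $s\mapsto\|h+sv\|^3$ is minimal at zero. Writing $l_i\in H^*$ for evaluation at $t_i$, we get
\[
\sum_{i=1}^7v(t_i)\,|l_i(h)|\,l_i(h)=0\qquad(h\in H).
\]
Call $i$ \emph{isolated} if $l_i$ is non-zero and is not proportional to any other non-zero $l_j$. In that case $|l_i|l_i$ is not of class $C^2$ near a non-zero point of $\ker l_i$, while all the other terms are. Hence $v(t_i)=0$, and so at most two indices are isolated.

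Any three evaluations form a basis of $E^*$, so any three of the $l_i$ span $H^*$. If one $l_i$ vanished, the other six indices would be isolated. Thus none vanishes, each proportionality class has at most two members, and there are three classes of size two. Let $\{a,b\}$, $\{c,d\}$, $\{e,f\}$ be the corresponding pairs of nodes. The plane $H$ contains $(t-a)(t-b)$, $(t-c)(t-d)$ and $(t-e)(t-f)$. Their linear dependence means that
\[
(a+b)(cd-ef)+(c+d)(ef-ab)+(e+f)(ab-cd)=0.
\]
The left-hand side is a signed sum of the products of twelve different triples of nodes. These products are distinct powers of two, so the sum cannot vanish.
\end{example}

\section{Proof of Main Theorems}
For each $\phi\in\Phi$, fix $v\in E$ with $\phi(v)=1$ such that $Px\coloneqq x-\phi(x)v$ has norm at most one. For $\ell>0$, let $\mathcal G_\ell$ be the set of non-decreasing 1-Lipschitz functions $g\colon\R\to\R$ with $g(0)=0$ and $\diam g(\R)\le\ell$. This set is compact for locally uniform convergence. For $g\in\mathcal G_\ell$, define
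\[
T_{\phi,g}(x)\coloneqq Px+g(\phi(x))v.
\]
Then $T_{\phi,g}(0)=0$ and $\phi\circ T_{\phi,g}=g\circ\phi$. If $g$ has slope one on an interval $J$, then $T_{\phi,g}$ is a translation on $\phi^{-1}(J)$.

\begin{lemma}\label{lem:T}
For $\phi\in\Phi$ and $g\in\mathcal G_\ell$, the map $T=T_{\phi,g}$ is 1-Lipschitz. If $E$ is strictly convex and $\|Tx-Ty\|=\|x-y\|$, then $|\phi(x-y)|\le\ell$.
\end{lemma}
\begin{proof}
Put $w\coloneqq x-y$. If $\phi(w)=0$, then $Tx-Ty=w$. Otherwise,
\[
Tx-Ty=\theta w+(1-\theta)Pw,\qquad\theta\coloneqq\frac{g(\phi(x))-g(\phi(y))}{\phi(w)}\in[0,1].
\]
This proves the first assertion. If $|\phi(w)|>\ell$, then $\theta<1$ and $Pw\ne w$. Strict convexity gives
\[
\|Pw\|=\|P((w+Pw)/2)\|\le\|(w+Pw)/2\|<\|w\|,
\]
and hence $\|Tx-Ty\|<\|w\|$.
\end{proof}

The next lemma adapts the construction in \cite[Lemma 4.1]{Yokota}.

\begin{lemma}\label{lem:slab}
Let $\nu$ be a Borel probability measure on $E$, let $\phi\in\Phi$, and let $m\ge1$ be an integer. There is $g\in\mathcal G_{2m}$ such that
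\begin{equation}\label{eq:keep}
\pd((T_{\phi,g})_*\nu;\beta)\ge\min\{1,\pd(\nu;\beta)\}
\end{equation}
for all $\beta\in(1/(m+1),1)$. There is also $g\in\mathcal G_{2m+1}$ for which \eqref{eq:keep} holds at $\beta=1/(m+1)$.
\end{lemma}
\begin{proof}
Let $F$ be the distribution function of $\sigma\coloneqq\phi_*\nu$. Put
\[
t_k\coloneqq\min\Bigl\{t\Bigm|F(t)\ge\frac k{m+1}\Bigr\}\quad(1\le k\le m),\qquad
t_*\coloneqq\inf\Bigl\{t\Bigm|F(t)>\frac m{m+1}\Bigr\}.
\]
Then $t_m\le t_*$ and $\sigma((t_m,t_*))=0$. For the first assertion, let $A$ be the union of the intervals $(t_k-1,t_k+1)$. For the second, add $(t_*,t_*+1)$ to $A$. In both cases, set $g(t)\coloneqq\int_0^t\chi_A(s)\,ds$ and $T\coloneqq T_{\phi,g}$.

Let $B$ be a Borel set with $\diam B<1$ and $T_*\nu(B)\ge\beta$. We must show that $\diam B\ge\pd(\nu;\beta)$. Choose a compact interval $J_0\supset\phi(B)$ of length less than one. Then $J\coloneqq g^{-1}(J_0)$ is a closed interval, possibly unbounded. Since $T^{-1}(B)\subset\phi^{-1}(J)$, we have $\sigma(J)\ge\beta$.

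\medskip\noindent\textbf{Case (1).} $J$ contains some $t_k$ with $1\le k\le m$. As $g(t_k\pm1)=g(t_k)\pm1$, we have $J\subset(t_k-1,t_k+1)$. Thus $T$ is a translation on $T^{-1}(B)$, and
\[
\diam B\ge\diam T^{-1}(B)\ge\pd(\nu;\beta).
\]

\noindent\textbf{Case (2).} $J$ contains none of $t_1,\dots,t_m$. A closed interval contained in $(-\infty,t_1)$ or in $(t_{k-1},t_k)$ has measure less than $1/(m+1)$. Hence $J\subset(t_m,\infty)$ and $\sigma(J)\le1/(m+1)$. This case therefore occurs only in the second assertion.

A closed interval contained in $(t_m,t_*)$ or in $(t_*,\infty)$ also has measure less than $1/(m+1)$. It follows that $t_*\in J$, and so $J\subset(t_m,t_*+1)$. The set $T^{-1}(B)\cap\{\phi\ge t_*\}$ still has $\nu$-measure at least $\beta$, and $T$ is a translation on it. We conclude as in Case (1).
\end{proof}

Compressing in one direction may spoil the bound already obtained in another. We avoid this by minimizing a weighted sum of distances.

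\begin{lemma}\label{lem:min}
Let $E$ be strictly convex, let $K\subset E$ be closed with $0\in K$, and let $\F\subset\lip(K,E)$ be a non-empty family of maps fixing $0$. Suppose that, for every $f\in\F$ and $\phi\in\Phi$, some $g\in\mathcal G_\ell$ satisfies $T_{\phi,g}\circ f\in\F$. Then a sequence in $\F$ converges locally uniformly to a map $f$ with $\diam f(K)\le\ell\Lambda(E)$.
\end{lemma}
\begin{proof}
Take a dense sequence $(x_i,y_i)$ in $K\times K$ and set
\[
\mathcal E(f)\coloneqq\sum_{i=1}^\infty2^{-i}\frac{\|f(x_i)-f(y_i)\|}{1+\|x_i-y_i\|}.
\]
This functional is continuous on $\lip(K,E)$ for pointwise convergence. By the Arzel\`a--Ascoli theorem, there are $f_j\in\F$ converging locally uniformly to a map $f$ with $\mathcal E(f)=\inf_\F\mathcal E$.

Fix $\phi\in\Phi$, and choose $g_j\in\mathcal G_\ell$ with $T_{\phi,g_j}\circ f_j\in\F$. Along a subsequence, $g_j\to g\in\mathcal G_\ell$, and hence $\mathcal E(T_{\phi,g}\circ f)\ge\mathcal E(f)$. Since $T_{\phi,g}$ is 1-Lipschitz, the two series agree term by term. By density, $T_{\phi,g}$ preserves all distances in $f(K)$. Lemma~\ref{lem:T} gives $|\phi(f(x)-f(y))|\le\ell$ for all $x,y\in K$. The map $f$ does not depend on $\phi$, so $|f(x)-f(y)|_\Phi\le\ell$.
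\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m\coloneqq\lceil1/\alpha\rceil-1\ge1$. Then $m\alpha<1\le(m+1)\alpha$, and equality holds exactly when $1/\alpha$ is an integer.

\medskip\noindent\textbf{Lower bounds.}
Suppose that \eqref{eq:od} holds with a finite constant $D$. Take $w\in E$ with $|w|_\Phi<1$ and $\|w\|\ge1/2$. Apply Example~\ref{ex:rigid} and Lemma~\ref{lem:rigid} with $z_k\coloneqq(2k-1)w$ and $L=D$. The open set $W_k$ contains $(2k-2)w$ and $2kw$. Thus $W_k\cap W_{k+1}$ is open and non-empty, and $S_1=\dots=S_m$. Consequently,
\[
D\ge\|f(2mw)-f(0)\|=2m\|w\|.
\]
Taking the supremum over $w$ gives $\Do(E;\alpha)\ge2m\Lambda(E)$. Together with Example~\ref{ex:chain}, this proves all the lower bounds.

\medskip\noindent\textbf{Upper bounds.}
We may assume $\Lambda(E)<\infty$ and, by scaling, $R=1$. It suffices to obtain the inequality $\ge$ in \eqref{eq:pd}, because multiplying $f$ by a scalar in $[0,1]$ then gives equality.

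For an integer $N\ge1$, let $\F_N$ consist of the maps $f\in\lip(E,E)$ with $f(0)=0$ and
\[
\pd(f_*\mu;\beta)\ge\min\{1,\pd(\mu;\beta)\}\quad\text{for all }\beta\in(1/(N+1),1).
\]
This family contains the identity. It is also closed under locally uniform convergence. Indeed, if $f$ is a limit and $1/(N+1)<\beta'<\beta<1$, then Lemma~\ref{lem:pd}(2) gives
\[
\pd(f_*\mu;\beta)\ge\min\{1,\pd(\mu;\beta')\},
\]
and we let $\beta'\uparrow\beta$ using Lemma~\ref{lem:pd}(1). By Lemmas~\ref{lem:slab} and~\ref{lem:min}, there is $h_N\in\F_N$ with $\diam h_N(E)\le2N\Lambda(E)$. If $1/\alpha$ is not an integer, the map $h_m$ proves (1).

Now let $\alpha=1/(m+1)$. Put $h\coloneqq h_{m+1}$ and $K\coloneqq\overline{h(E)}$, which is compact. Let $\F$ consist of the maps $f\in\lip(K,E)$ with $f(0)=0$ and
\[
\pd(f_*h_*\mu;\alpha)\ge\min\{1,\pd(\mu;\alpha)\}.
\]
The inclusion map belongs to $\F$. By the second assertion of Lemma~\ref{lem:slab}, we can apply Lemma~\ref{lem:min} with $\ell=2m+1$. The convergence is uniform on $K$. Hence, for each $\varepsilon>0$, some $f\in\F$ has $\diam f(K)\le(2m+1)\Lambda(E)+\varepsilon$. The maps $f\circ h$ prove (2).
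\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
In (1), every unit functional belongs to $\Phi$. This follows from the Hahn--Banach theorem in dimension at most two, and from orthogonal projection in the Euclidean case. Thus $\Lambda(E)=1$.

For (2), we use the classical fact that $\Phi(\ell_p^n)$ consists of the unit functionals with at most two non-zero coordinates, and recall its proof. Such functionals belong to $\Phi$ by the two-dimensional case. Conversely, suppose that $\phi=(a_i)\in\Phi$ has at least three non-zero coordinates, and let $v$ be its associated vector. With $\tau(t)\coloneqq|t|^{p-1}\operatorname{sgn}t$, differentiation gives $\sum_iv_i\tau(h_i)=0$ for $h\in\ker\phi$. Taking $h=e_i/a_i-e_j/a_j$ shows that $v_i\tau(1/a_i)$ has a common value $b$ on the support of $\phi$. Taking $h=e_i/a_i+e_j/a_j-2e_k/a_k$ gives $b(2-2^{p-1})=0$. Thus $b=0$, which contradicts $\phi(v)=1$.

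It follows that $|x|_\Phi^p=\max_{i<j}(|x_i|^p+|x_j|^p)$. Averaging over pairs gives $\|x\|^p\le(n/2)|x|_\Phi^p$, with equality at $(1,\dots,1)$. Hence $\Lambda(\ell_p^n)=(n/2)^{1/p}$.

In (3), the equality means that $\Lambda(E)=1$. The vectors $v$ associated with elements of $\Phi$ have norm at most two, so $\Phi$ is compact. Every unit vector therefore has a norming functional in $\Phi$. By smoothness, $\Phi$ is the whole dual unit sphere. James~\cite{James} proved that a space of dimension at least three is Euclidean if each of its hyperplanes is the range of a norm-one projection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Let $X$ be the space of Example~\ref{ex:rigid} with $m=1$ and $z_1=0$. Suppose that $\od(X,I;-\kappa)=1$ for a bounded set $I$. By Lemma~\ref{lem:rigid}, the map $S_1^{-1}\circ f$ is bounded, is 1-Lipschitz, and fixes a neighborhood of $0$ pointwise. By Lemma~\ref{lem:growth} it is the identity, a contradiction.

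Now assume \eqref{eq:power}. Let $L\ge1$, and let $f\in\lip(E,E)$ satisfy
\[
\diam f(E)\le L,\qquad\pd(f_*\mu;\alpha)>1-\varepsilon.
\]
We must show that $\varepsilon\ge cL^{-\gamma}$. We may assume that $\varepsilon$ is smaller than a constant depending only on $E$. Below, $C$ and $C_1$ denote constants depending only on $E$.

\medskip\noindent\textbf{Step 1: $f$ nearly preserves distances near $0$.}
Let $\|x\|\le1/4$ and $\|y-x\|=1/2$. Put $r\coloneqq(1-\varepsilon)/2>1/4$ and $s\coloneqq(2n\varepsilon)^{1/n}/2<1/4$. The set $V\coloneqq f^{-1}(B_r(f(x)))$ has measure less than $\alpha$. It contains $B_r(x)$, and
\[
\mu(B_r(x))=\alpha-\delta+\delta(1-\varepsilon)^n\ge\alpha-n\varepsilon\delta.
\]
If $\|f(y)-f(x)\|\le r-s$, then $V$ also contains $B_s(y)\subset U_1(0)$. A hyperplane supporting $B_{1/2}(x)$ at $y$ cuts off a half of $B_s(y)$ that is disjoint from $B_r(x)$. This half has measure $\delta(2s)^n/2=n\varepsilon\delta$, a contradiction. Therefore $\|f(y)-f(x)\|\ge1/2-C\varepsilon^{1/n}$. Extending a segment $[x,x']$ to such a point $y$, we obtain
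\begin{equation}\label{eq:near}
\|f(x)-f(x')\|\ge\|x-x'\|-C\varepsilon^{1/n}\qquad(x,x'\in B_{1/4}(0)).
\end{equation}

\noindent\textbf{Step 2: $f$ is nearly affine near $0$.}
Put $\eta\coloneqq\varepsilon^{1/(nq)}$. For distinct $x,x'\in B_{1/4}(0)$, let $z$ be their midpoint and let $d\coloneqq\|x-x'\|/2$. Apply \eqref{eq:power} to $a=(f(x)-f(z))/d$ and $b=(f(z)-f(x'))/d$. By \eqref{eq:near},
\[
\|f(x)+f(x')-2f(z)\|=d\|a-b\|\le Cd(\varepsilon^{1/n}/d)^{1/q}\le C\eta.
\]
Fix an $n$-simplex $\Delta$ and $r_0>0$ with $B_{r_0}(0)\subset\Delta\subset B_{1/4}(0)$. Let $S$ be the affine map that agrees with $f$ at the vertices of $\Delta$. The function $e\coloneqq\|f-S\|$ satisfies $2e(z)\le e(x)+e(x')+C\eta$. On a segment in $\Delta$, a maximum point of $e$ is the midpoint of the nearer endpoint and another point of the segment. Thus the maximum exceeds the larger endpoint value by at most $C\eta$. Induction on the dimension of the faces gives $\|f-S\|\le C\eta$ on $\Delta$.

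\medskip\noindent\textbf{Step 3: propagation to the scale $L$.}
By Step 2 and \eqref{eq:near}, we have $\|S(w)-S(0)\|\ge r_0-C\eta$ when $\|w\|=r_0$. Hence $S$ is invertible and $S^{-1}$ is $(1+C_1\eta)$-Lipschitz. The map
\[
h\coloneqq(1+C_1\eta)^{-1}S^{-1}\circ f
\]
is 1-Lipschitz, has $\diam h(E)\le L$, and satisfies $\|h(x)-x\|\le C\eta$ on $B_{r_0}(0)$. Lemma~\ref{lem:growth} gives $\|h(x)-x\|\le CL^{\gamma_0}\eta$ on $B_L(0)$. For a unit vector $u$, it follows that
\[
2L\le\|h(Lu)-h(-Lu)\|+CL^{\gamma_0}\eta\le L+CL^{\gamma_0}\eta.
\]
Since $L\ge1$, we obtain $\varepsilon\ge cL^{-\gamma}$ with $\gamma=nq\gamma_0$.
\end{proof}

\begin{remark}\label{rem:rate}
For $\kappa<1/2$ and $L>2$, every finite-dimensional normed space $E$ and every mm-space $X$ satisfy
\[
\od(X,B_L(0);-\kappa)\ge(1-2/L)\min\{1,\od(X,E;-\kappa)\}.
\]
By scaling and translating, it suffices to treat a measure $\nu$ on $E$ with $\pd(\nu;\alpha)=1$ and $\nu(B_1(0))\ge\alpha>1/2$. Put $h(x)\coloneqq\lambda(\|x\|)x$, where $\lambda(r)=1-r/(4L)$ for $r\le2L$ and $\lambda(r)=L/r$ otherwise. Since $\lambda(r)+r|\lambda'(r)|\le1$, we have $h\in\lip(E,B_L(0))$.

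If $h_*\nu(B)\ge\alpha$ and $\diam B<1$, then $h^{-1}(B)$ meets $B_1(0)$. Hence $B\subset B_2(0)$ and $h^{-1}(B)\subset B_4(0)$. On $B_4(0)$ the map $x\mapsto\|x\|x$ is $8$-Lipschitz, so $\|h(x)-h(y)\|\ge(1-2/L)\|x-y\|$ there. Thus $\diam B\ge1-2/L$.
\end{remark}

\begin{remark}\label{rem:strict}
Let $E_0$ be the space of Example~\ref{ex:space}, and give $E\coloneqq\R\times E_0$ the norm $\max\{|t|,\|x\|\}$. For $\psi\in E_0^*$ with $\|\psi\|\le1$, the map $(t,x)\mapsto(\psi(x),x)$ is a norm-one projection onto the kernel of $t-\psi(x)$. These functionals span $E^*$, so $\Lambda(E)<\infty$.

Nevertheless, $\Do(E;\alpha)=\infty$ for all $\alpha\in(0,1)$. Otherwise, Lemma~\ref{lem:rigid} would give a bounded 1-Lipschitz self-map of $E$ that is the identity near $0$. Restricting it to $E_0$ and projecting to $E_0$ would contradict Lemma~\ref{lem:growth}. Thus Theorem~\ref{thm:main} does not extend to all norms.
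\end{remark}

\end{document}
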